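\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\rats}{\mathbf{Q}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\nnz}{\mathop{\bf nnz}}
\newcommand{\rank}{\mathop{\bf rank}}
\newcommand{\blkdiag}{\mathop{\bf blkdiag}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Factoring the Inverse of a Multilevel Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse covariance of a multilevel factor model is a multilevel low rank
(MLR) matrix with the same sparsity, but its factors enter with a negative
sign. We ask what it costs to remove that sign, that is, to write the inverse
as $GG^T$ with $G$ real. Suppose each of the $n$ features loads on $k$ factors.
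For generic loadings, and with any sparsity pattern allowed in $G$, a factor
shared by $m$ features costs between $m\ln(m/k)$ and $m\log_2(m/k)$ nonzeros,
to leading order for large groups. Both constants are best possible.
If $G$ must itself be multilevel, the worst-case MLR-rank is
$k\log_2(n/k)+O(k)$. For weak global factors, $k\geq2$ and large $n$,
overlapping groups do strictly better than every hierarchy.
Our lower bound also shows that the standard discrete wavelet bases with
$k$ vanishing moments are nearly the sparsest possible on generic points.
\end{abstract}

\tableofcontents

\section{Introduction}
A multilevel factor model has covariance $\Sigma=FF^T+D$, where $D$ is diagonal
and the supports of the columns of $F$ form a hierarchy.
Parshakova, Hastie and Boyd~\cite{PHB} show that
\begin{equation}\label{e-inverse}
\Sigma^{-1}=D^{-1}-HH^T,
\end{equation}
with $H$ as sparse as $F$.
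Because of the minus sign, \eqref{e-inverse} is not a factor model.

We ask how large a factor model for $\Sigma^{-1}$ has to be.
Such a model is a real matrix $G$ with $GG^T=\Sigma^{-1}$.
It expresses $y^T\Sigma^{-1}y$ as a sum of squares of sparse linear forms,
and it maps white noise to a vector with covariance $\Sigma^{-1}$.
Counting parameters does not answer the question, since over the complex
numbers \eqref{e-inverse} already has this form.
Over the reals there is a logarithmic overhead, and every factor pays it
separately.

\subsection{Prior work}
\paragraph{Multilevel low rank matrices.}
MLR matrices and their positive semidefinite (PSD) version were introduced
in~\cite{PHDB}. Neither that paper nor~\cite{PHB} considers the rank needed to
put the inverse in PSD form.

\paragraph{Number and sparsity of factors.}
Lower bounds on the number of factors by counting eigenvalues go back to
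Guttman~\cite{Gut}. It is classical that the inverse of a one-factor covariance
with nonzero loadings needs $n-1$ factors; see~\cite{NGTB}.
Factor width~\cite{BCPT} and factor width rank~\cite{JMP} concern the largest
column support and the number of columns of $G$. We count its nonzeros.
For one global factor, the bound $n\log_2 n$ follows at once from Hansel's lemma
on covering a complete graph by bipartite graphs~\cite{Han}.
That argument uses only signs, and gains nothing from additional factors.

\paragraph{Sparse orthogonal matrices.}
The closest results we know are those of Cheon and Shader~\cite{CS1,CS2}.
They show that the sparsest $n\times n$ orthogonal matrix with $k$ columns free
of zeros has $nk+n\log_2(n/k)+O(n)$ nonzeros. There the $k$ columns may be chosen.
When their span is prescribed, the construction of Alpert, Beylkin, Coifman and
Rokhlin~\cite{ABCR} (see also~\cite{HM}) uses $nk\log_2(n/k)+O(nk)$ nonzeros.
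We know of no earlier lower bound in which $k$ multiplies the logarithm.

\paragraph{Methods we borrow.}
Our hierarchical upper bounds adapt the midpoint construction for Markov
processes~\cite{LKWT}.
The general lower bound uses transcendence degree, as is common in algebraic
complexity~\cite{BCS}, together with the pinning argument of~\cite{Mon,RT} and
random restrictions of the kind used for superconcentrators~\cite{Pip,DDPW}.
Our overlapping construction recurses over subsets and produces harmonic
numbers, much like the broadcast scheme of~\cite{MT}.

\subsection{Our contribution}
\begin{enumerate}
\item For any hierarchy and rank allocation, with generic loadings, we bound the
size of the sparsest factor model of $\Sigma^{-1}$ from both sides.
The leading terms differ by the factor $1/\ln2\approx1.44$.
\item We find the worst-case MLR-rank of $\Sigma^{-1}$ in PSD form, over all
hierarchies, to within an additive $k-1$.
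\item We construct factors on overlapping groups that attain the constant
in our lower bound.
\item We show that every orthonormal basis of a generic subspace of codimension
$k$ has at least $(1-o(1))nk\ln(n/k)$ nonzeros as $n/k\to\infty$.
\end{enumerate}

\section{Multilevel factor model and its inverse}

\subsection{Multilevel low rank matrices}
Let $J_1,\ldots,J_L$ be partitions of $\{1,\ldots,n\}$, each refining the one
before, with $J_L$ consisting of singletons. A PSD MLR matrix is
\[
\Sigma=F_1F_1^T+\cdots+F_{L-1}F_{L-1}^T+D=FF^T+D,
\]
where $F_l$ has $r_l$ columns for each group of $J_l$, supported on that group,
and $D$ is diagonal. We take $D\succ0$.
Each feature loads on $k=r_1+\cdots+r_{L-1}$ factors, and the MLR-rank is $k+1$.
We assume $1\leq k\leq n$, and order the features so that all groups are intervals.
The model is \emph{flat} if $L=2$ and $J_1$ has one group.

Put $\Sigma_{l+}=D+\sum_{j\geq l}F_jF_j^T$. By~\cite[\S5.1]{PHB},
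\eqref{e-inverse} holds with $H=[H_1~\cdots~H_{L-1}]$, where
\begin{equation}\label{e-H}
H_l=\Sigma_{(l+1)+}^{-1}F_l\,(I+F_l^T\Sigma_{(l+1)+}^{-1}F_l)^{-1/2}
\end{equation}
has the block structure of $F_l$.

\subsection{Problem setting}
For $A\succeq0$ define
\[
\gamma(A)=\min\{\nnz(G)\mid A=GG^T\},
\]
where $G$ is real with any number of columns, and $\nnz$ counts nonzero entries.
Thus $\gamma(\Sigma)\leq n(k+1)$. We seek $\gamma(\Sigma^{-1})$.

Let $n_a$ be the size of the group of factor $a$, so that $\sum_an_a=nk$.
With $\ln^+x=\max\{\ln x,0\}$, set
\[
\Phi=\sum_a n_a\ln^+(n_a/k),\qquad \Lambda=1+\ln(n/k).
\]
For a flat model $\Phi=nk\ln(n/k)$.
We call $F$ \emph{generic} if its $nk$ coefficients are algebraically
independent over the field $\rats(D)$ generated by the entries of $D$.
For each $D$, almost every $F$ is generic.
All implied constants below are absolute.

\subsection{Main results}
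\begin{theorem}\label{t-main}
Let $\Sigma$ be as above.
\begin{enumerate}
\item[(a)] For every $F$, \
$\gamma(\Sigma^{-1})\leq \Phi/\ln2+O(nk\sqrt\Lambda)$.
\item[(b)] For generic $F$, \
$\gamma(\Sigma^{-1})\geq \Phi-nk(3\ln\Lambda+3)$.
\end{enumerate}
\end{theorem}

The error terms are of lower order when $\Phi/(nk\sqrt\Lambda)\to\infty$.
This is the case, for example, when $n/k\to\infty$ and a fixed fraction of the
$k$ factors is global.

If the new model must be multilevel, the answer is nearly exact. Define
\[
\varphi(n)=\min_{j=0,1,2,\ldots}\left(jk+\lceil n/2^j\rceil\right).
\]
The function $x-\log_2x$ exceeds $0.9$ for $x>0$ and is at most $1$ on $[1,2]$.
Taking $x=n/(k2^j)$ gives
\[
k\log_2(n/k)+0.9k\leq\varphi(n)\leq k\log_2(n/k)+k+1.
\]

\begin{theorem}\label{t-rank}
\leavevmode
\begin{enumerate}
\item[(a)] The matrix $\Sigma^{-1}$ is PSD MLR with MLR-rank at most $\varphi(n)$.
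\item[(b)] If the model is flat and any $k$ rows of $F$ are linearly independent,
then every PSD MLR representation of $\Sigma^{-1}$, on any hierarchy, has
MLR-rank at least $\varphi(n)-k+1$.
\end{enumerate}
\end{theorem}

The next result shows that neither constant in Theorem~\ref{t-main} can be
improved. Let $\eta_q=1+1/2+\cdots+1/(q-1)$, with $\eta_1=0$.

\begin{theorem}\label{t-sharp}
Let the model be flat.
\begin{enumerate}
\item[(a)] If $k=1$ and $F$ has no zero entry, then
$\gamma(\Sigma^{-1})\geq n\log_2n=\Phi/\ln2$.
\item[(b)] Let $q\geq2$, and let $k^+$ be $k$ rounded up to a multiple of $(q-1)!$.
There is $\delta>0$, depending on $n$, $k$, $q$ and $D$, such that
$\|F\|_F\leq\delta$ implies
\[
\gamma(\Sigma^{-1})\leq n\left(k^+\eta_q\lceil\log_q(n/k)\rceil+k\right).
\]
\end{enumerate}
\end{theorem}

Let $k\to\infty$ and $n/k\to\infty$, and let $q\to\infty$ slowly enough that
$q!=o(k)$ and $\ln q=o(\Lambda)$. Since $\eta_q/\ln q\to1$, we obtain
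\[
\gamma(\Sigma^{-1})=(1+o(1))\,nk\ln(n/k)
\]
for flat models with generic and sufficiently small $F$.
For the same matrices the best hierarchy stores $(1+o(1))\,nk\log_2(n/k)$
coefficients, which is $44\%$ more.

\paragraph{Example.}
The flat asset model of~\cite[\S6.1]{PHB} has $n=5000$ and $k=29$, so
$\varphi(n)=243$. Suppose its loadings satisfy the condition in
Theorem~\ref{t-rank}(b). The inverse has MLR-rank $30$ in the signed
form~\eqref{e-inverse}, while its least MLR-rank in PSD form lies between
$215$ and $243$.

\section{Hierarchical factors}

\subsection{Splitting at midpoints}
The \emph{cut rank} of a matrix $A$ at position $g$ is the rank of its submatrix
with rows $i\leq g$ and columns $j>g$. A group \emph{straddles} $g$ if it contains
$g$ and $g+1$. By~\eqref{e-inverse}, the cut rank of $\Sigma^{-1}$ at $g$ is at
most the number of factors whose groups straddle $g$, which is at most $k$.

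Lemma~\ref{l-split} states that a PSD matrix can be \emph{split} at any position $g$ as
\[
A=CC^T+\blkdiag(A',A''),\qquad A',A''\succeq0.
\]
The number of columns of $C$ is the cut rank at $g$, and at no position does
the cut rank of $A'$ or $A''$ exceed that of $A$.

\begin{proof}[Proof of Theorem~\ref{t-rank}(a)]
Let $\lambda>0$ be the least eigenvalue of $\Sigma^{-1}$.
Split $\Sigma^{-1}-\lambda I$ at its midpoint, and repeat within each block, for
$j$ rounds in total. This gives $j$ levels of rank at most $k$, and leaves PSD
blocks of size at most $m=\lceil n/2^j\rceil$.
Each block is a nonnegative multiple of $I$ plus a PSD matrix of rank at most $m-1$.
After adding back $\lambda I$, the diagonal term is positive and the MLR-rank
is at most $jk+(m-1)+1$.
\end{proof}

\subsection{Adapting to the group sizes}
A small group that happens to straddle an early midpoint would be charged for a
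long column. We avoid this by moving the splits slightly.

\begin{proof}[Proof of Theorem~\ref{t-main}(a)]
Put $\epsilon=1/(6\sqrt\Lambda)$ and $\theta=1/2+\epsilon\leq2/3$.
Starting from $\Sigma^{-1}$, split every block whose interval $X$ has length $m>k$.
Split after its first $\lfloor m/2\rfloor$ indices, unless a group of size at
most $\epsilon m$ straddles that position. In that case split at the right end of
the largest such group $Y$. A group straddling the new position strictly contains
$Y$, so it has size more than $\epsilon m$.
In both cases only groups of size more than $\epsilon m$ straddle the split, and
each new length $m'$ satisfies $m'-1\leq\theta(m-1)$.

Charge $|X|$ to each factor whose group straddles the split of $X$.
These charges cover the nonzeros of the new columns.
Fix a factor $a$, with group $S$.
Each index in $S$ lies in at most $1+\ln^+(n_a/k)/\ln(1/\theta)$ split intervals
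contained in $S$. Any other interval charged to $a$ contains the first or last
index of $S$, and has length below $n_a/\epsilon$.
Such intervals form two chains, and along each chain
$\sum m\leq2\sum(m-1)\leq6n_a/\epsilon$.

The final blocks have size at most $k$, so their square roots have at most $nk$
nonzeros in total. Hence
\[
\gamma(\Sigma^{-1})\leq\frac{\Phi}{\ln(1/\theta)}+nk\left(2+\frac{12}{\epsilon}\right).
\]
The claim follows from $\ln(1/\theta)\geq\ln2-2\epsilon$ and $\Phi\leq nk\Lambda$.
\end{proof}

\subsection{Lower bound on the MLR-rank}
\begin{proof}[Proof of Theorem~\ref{t-rank}(b)]
The function $\varphi$ is nondecreasing on the positive integers, with
$\varphi(1)=1$, $\varphi(m+1)\leq\varphi(m)+1$ and $\varphi(2m)\leq\varphi(m)+k$.
Therefore
\begin{equation}\label{e-phi}
\varphi(m+m')\leq\varphi(m)+\min\{k,m'\},\qquad m'\leq m.
\end{equation}

Suppose $\Sigma^{-1}=\sum_{l<L'}G_lG_l^T+D'$, with partitions $J'_l$ and ranks $r'_l$.
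By adding a level of rank zero we may assume $J'_1$ has one group. Define
\[
Z_l=HH^T+\sum_{j<l}G_jG_j^T=D^{-1}-D'-\sum_{j\geq l}G_jG_j^T.
\]
The second expression shows that $Z_l$ is block diagonal with respect to $J'_l$.
For $X\in J'_l$, let $\rho_l(X)$ be the rank of its block on $X$.
By~\eqref{e-H} any $k$ rows of $H$ are independent, so $Z_l\succeq HH^T$ gives
$\rho_l(X)\geq\min\{k,|X|\}$.

We show from the bottom level up that
\[
\varphi(|X|)\leq\rho_l(X)+\sum_{j=l}^{L'-1}r'_j,\qquad X\in J'_l.
\]
For $l=L'$ this reads $1\leq\rho_l(X)$. Otherwise let $X_1,\ldots,X_b$ be the
groups of $J'_{l+1}$ inside $X$, with $X_1$ the largest.
By~\eqref{e-phi} and the induction hypothesis,
\[
\varphi(|X|)\leq\varphi(|X_1|)+\sum_{c=2}^b\min\{k,|X_c|\}
\leq\sum_{c=1}^b\rho_{l+1}(X_c)+\sum_{j=l+1}^{L'-1}r'_j.
\]
The sum $\sum_c\rho_{l+1}(X_c)$ is the rank of $Z_l+G_lG_l^T$ on $X$, which is at
most $\rho_l(X)+r'_l$. This completes the induction.
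At the top level $\rank Z_1=k$, so $\sum_jr'_j\geq\varphi(n)-k$.
\end{proof}

\section{Factors with arbitrary sparsity}
When the supports of $G$ overlap freely there are no blocks to induct on.
Linear independence of the rows of $F$ is also no longer enough; see
Lemma~\ref{l-special}. We use genericity to replace each row by a subspace of
dimension about $k$, in such a way that almost all pairs of these subspaces
are orthogonal. A dimension count on random sets of rows then gives the bound.

For a real matrix $B$ with $n$ rows and a subfield $\K\subseteq\reals$, let
$k_i(\K)$ be the dimension over $\K$ of the span of the entries in row $i$.
We call $B$ \emph{$\beta$-generic}, where $\beta\geq1$, if
\begin{equation}\label{e-generic}
\sum_{i=1}^n k_i(\K)\geq\nnz(B)-\beta t
\end{equation}
whenever $\K$ has finite transcendence degree $t$ over $\rats$.
If the nonzero entries of $B$ are algebraically independent, then $B$ is
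$1$-generic. Indeed, $k_i(\K)$ is at least the transcendence degree of row $i$
over $\K$, and these degrees sum to at least $\nnz(B)-t$.

\begin{theorem}\label{t-lower}
Let $B$ be $\beta$-generic, with at most $k$ nonzeros in each row and $n_a$
nonzeros in column $a$, where $1\leq k\leq n$.
Let $M\succ0$, and let $\tau$ be the transcendence degree of $\rats(M)$.
If $G$ is real and $BMB^T+GG^T$ is diagonal, then
\[
\nnz(G)\geq\sum_an_a\ln^+\frac{n_a}{\beta k}-nk(3\ln\Lambda+3)-\beta\tau\Lambda.
\]
\end{theorem}

The proof occupies \S\ref{s-pin}--\S\ref{s-count}. Set
\[
d=k\Lambda,\qquad m=\left\lceil\frac{n}{\beta\Lambda^2}\right\rceil,\qquad
p_1=\frac1{\beta k\Lambda^3}.
\]
We may assume $p_1\geq1/n$, since otherwise the claimed bound is negative.
We may also assume $\nnz(G)\leq nk\ln(n/k)$, since otherwise it holds trivially.

Let $v_i$ be row $i$ of $[B~~G]$. On average these rows have at most $d$ nonzeros.
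They are pairwise orthogonal in the positive definite inner product
\[
\langle(b,g),(b',g')\rangle=b^TMb'+g^Tg'.
\]

\subsection{Conditioning on a few rows}\label{s-pin}
For a set $P$ of rows, let $h(P)$ be the transcendence degree over $\rats(M)$ of
the entries of $v_i$, $i\in P$. The quantity
\[
\iota(i,j\mid P)=h(P\cup\{i\})+h(P\cup\{j\})-h(P)-h(P\cup\{i,j\})
\]
is a nonnegative integer. Call a pair of distinct rows \emph{dependent} if it is
positive.

Let $P_t$ consist of $t$ rows drawn uniformly with replacement, and put
$e_t=\Expect h(P_{t+1})-\Expect h(P_t)$. Then $0\leq e_t\leq d$.
For two further independent uniform rows $i$ and $j$,
\[
\Expect\iota(i,j\mid P_t)=e_t-e_{t+1}.
\]
These differences telescope, so one with $t\leq m-1$ is at most $d/m$.

Fix this $t$. Let $\K$ be the field of real numbers that are algebraic over the
field generated by the entries of $M$ and of the rows in $P_t$.
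Write $k_i=k_i(\K)$ and $\Delta=\nnz(B)-\sum_ik_i\geq0$, and let $R$ be the number
of unordered dependent pairs. The transcendence degree of $\K$ is $\tau+h(P_t)$,
and $\Expect h(P_t)\leq td$. Using~\eqref{e-generic} we get
\begin{equation}\label{e-pin}
\Expect\Delta\leq\beta\tau+\frac{nk}{\Lambda},\qquad
\Expect R\leq\frac{n^2d}{2m}\leq\frac{n}{2p_1}.
\end{equation}

\subsection{From vectors to subspaces}
Choose a basis $\{\xi_{i\alpha}\}$ over $\K$ for the span of the entries of $v_i$,
and expand
\[
v_i=\sum_\alpha\xi_{i\alpha}u_{i\alpha},
\]
where the vectors $u_{i\alpha}$ have entries in $\K$. Let $U_i$ be their real span.
Every vector in $U_i$ vanishes wherever $v_i$ does.
The projection of $U_i$ on the columns of $B$ has dimension $k_i$, because the
rank of a matrix over $\K$ is also its rank over $\reals$.

We claim that $U_i\perp U_j$ whenever $i\neq j$ are not dependent.
We use the following fact~\cite[Ch.~VIII, \S4]{Lang}.
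Let $\K$ have characteristic zero, and let $\K_1$ and $\K_2$ be extensions of $\K$
inside a common field. If $\K$ is algebraically closed in $\K_1$, and $\K_1$ and
$\K_2$ are algebraically independent (free) over $\K$, then they are linearly
disjoint over $\K$.

Our field $\K$ is algebraically closed in $\reals$ by construction, and
$\iota(i,j\mid P_t)=0$ says that $\K(v_i)$ and $\K(v_j)$ are free over $\K$.
So the products $\xi_{i\alpha}\xi_{j\alpha'}$ are linearly independent over $\K$.
In the identity
\[
0=\langle v_i,v_j\rangle
=\sum_{\alpha,\alpha'}\xi_{i\alpha}\xi_{j\alpha'}\langle u_{i\alpha},u_{j\alpha'}\rangle
\]
all the inner products on the right lie in $\K$.
Hence they all vanish, which proves the claim.

\subsection{Counting shared columns}\label{s-count}
For a set $X$ of rows, let $T(X)$ be the number of columns of $B$ with a nonzero
in $X$. Let $N(X)$ be the number of columns of $G$ with at least two nonzeros in $X$.

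Suppose first that $X$ contains no dependent pair.
Project the subspaces $U_i$, $i\in X$, on these $T(X)+N(X)$ coordinates.
This does not change inner products between different subspaces, and the $i$th
projection has dimension at least $k_i$.
Orthogonal subspaces of a positive definite space are linearly independent, so
$T(X)+N(X)\geq\sum_{i\in X}k_i$. This is the step that fails over the complex numbers.

If $X$ contains $R(X)$ dependent pairs, we delete one row from each, and obtain
\[
N(X)\geq\sum_{i\in X}k_i-T(X)-kR(X).
\]
With $P_t$ fixed, include each row in $X$ independently with probability $p$.
Column $a$ of $B$ is counted in $T(X)$ with probability at most $\min\{1,pn_a\}$.
Therefore
\begin{equation}\label{e-count}
\Expect\nolimits_X N(X)\geq\sum_a\max\{pn_a-1,0\}-p\Delta-kp^2R.
\end{equation}

A column of $G$ with $c\geq2$ nonzeros is counted in $N(X)$ with a probability
$\pi(p)$ whose derivative is $c(c-1)p(1-p)^{c-2}$. Integrating by parts,
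\[
\int_0^1\frac{\pi(p)}{p^2}\,dp=-1+\int_0^1c(c-1)(1-p)^{c-2}\,dp=c-1.
\]
We also have
\[
\int_{1/n}^{p_1}\frac{\max\{pn_a-1,0\}}{p^2}\,dp\geq n_a\ln^+(n_ap_1)-n_a.
\]
Integrating~\eqref{e-count} against $dp/p^2$ over $[1/n,p_1]$, and using
$\ln(np_1)\leq\Lambda$, gives
\[
\nnz(G)\geq\sum_an_a\ln^+(n_ap_1)-nk-\Lambda\Delta-kp_1R.
\]
Now average over $P_t$. By~\eqref{e-pin}, the mean of $\Lambda\Delta+kp_1R$ is at
most $\beta\tau\Lambda+3nk/2$.
Since $\ln^+(n_ap_1)\geq\ln^+(n_a/(\beta k))-3\ln\Lambda$,
Theorem~\ref{t-lower} follows. \qed

\subsection{Consequences}
\begin{proof}[Proof of Theorem~\ref{t-main}(b)]
By Lemma~\ref{l-generic}, the $nk$ coefficients of $H$ are algebraically
independent. If $GG^T=\Sigma^{-1}$, then $HH^T+GG^T=D^{-1}$ is diagonal.
Apply Theorem~\ref{t-lower} with $B=H$, $M=I$, $\beta=1$ and $\tau=0$.
\end{proof}

\begin{remark}
The sublevel sets of $\gamma$ are closed: there are finitely many patterns with a
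given number of nonzeros and no zero column, and $\|G\|_F^2$ is the trace of $GG^T$.
So the bound in Theorem~\ref{t-main}(b) holds on an open dense set of pairs $(F,D)$,
and in particular for some models with rational coefficients.
\end{remark}

\begin{corollary}\label{c-null}
Let $B\in\reals^{n\times k}$, and let the columns of $G$ be an orthonormal basis
of the nullspace of $B^T$.
\begin{enumerate}
\item[(a)] For almost every $B$, \ $\nnz(G)\geq nk(\ln(n/k)-3\ln\Lambda-4)$.
\item[(b)] If $B_{ij}=x_i^{j-1}$, then for almost every $x\in\reals^n$, \
$\nnz(G)\geq nk(\ln(n/k^2)-3\ln\Lambda-5)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $BMB^T+GG^T=I$ with $M=(B^TB)^{-1}$, and $k\Lambda\leq n$.
For (a), apply Theorem~\ref{t-lower} with $\beta=1$ and $\tau\leq k^2$.
For (b), take the $x_i$ algebraically independent.
At most $t$ of them are algebraic over a field $\K$ of transcendence degree $t$,
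and all other rows have $k_i(\K)=k$. So $B$ is $k$-generic.
Since $B^TB$ is a Hankel matrix, $\tau\leq2k$.
\end{proof}

Part (b) concerns discrete orthonormal wavelets with $k$ vanishing moments.
For $k=n^{o(1)}$ and generic points, it shows that the bases of~\cite{ABCR} are
within a factor $1/\ln2+o(1)$ of the sparsest.
Without orthogonality, $(k+1)(n-k)$ nonzeros suffice.

\section{Sharpness of the constants}

\subsection{One factor}
\begin{proof}[Proof of Theorem~\ref{t-sharp}(a)]
This is Hansel's argument~\cite{Han}.
After changing the signs of some features, all off-diagonal entries of
$GG^T=\Sigma^{-1}$ are negative. Give each column of $G$ a uniformly random sign,
and keep a row if all its nonzeros have the signs of their columns.
Two kept rows would have a nonnegative inner product, so at most one is kept.
If row $i$ has $d_i$ nonzeros, then $\sum_i2^{-d_i}\leq1$, and convexity gives
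$\sum_id_i\geq n\log_2n$.
\end{proof}

\subsection{Overlapping groups}
A hierarchy separates $q$ large groups at a cost of about $k\log_2q$ nonzeros
per row. The following construction costs $k\eta_q$, which is about $k\ln q$.

\begin{lemma}\label{l-harmonic}
If $(q-1)!$ divides $k$, there are matrices $C_1,\ldots,C_q$ of a common size,
each with $k$ columns and at most $k\eta_q$ nonzero rows, such that
$C_b^TC_c=-I_k$ for all $b\neq c$.
\end{lemma}
\begin{proof}
For $q=1$ take $C_1=0$. For $q\geq2$ put $k'=k/(q-1)$, and identify $\reals^k$
isometrically with
\[
\{y=(y_1,\ldots,y_q)\mid y_a\in\reals^{k'},~y_1+\cdots+y_q=0\}.
\]
For each $a$, induction gives matrices $C^{(a)}_c$ with $k'$ columns for the $q-1$
indices $c\neq a$. Put $C^{(a)}_a=0$, and define
\[
C_cy=\left(\sqrt q\,y_c,~C_c^{(1)}(y_1-y_c),~\ldots,~C_c^{(q)}(y_q-y_c)\right).
\]
This matrix has at most $k'+(q-1)k'\eta_{q-1}=k\eta_q$ nonzero rows. For $b\neq c$,
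\[
(C_by)^T(C_cz)=q\,y_b^Tz_c-\sum_{a\neq b,c}(y_a-y_b)^T(z_a-z_c).
\]
The terms $a=b$ and $a=c$ would be zero, so we may sum over all $a$.
Since $\sum_ay_a=\sum_az_a=0$, that sum is $y^Tz+q\,y_b^Tz_c$.
Hence $(C_by)^T(C_cz)=-y^Tz$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-sharp}(b)]
Pad $H$ with zero columns to width $k^+$, and denote its rows by $h_i$.
Divide the rows into $q$ parts of size at most $\lceil n/q\rceil$.
Give row $i$ in part $c$ the new loadings $C_ch_i$, with $C_c$ from
Lemma~\ref{l-harmonic} for width $k^+$.
The vectors $(h_i,C_ch_i)$ from different parts are orthogonal.
Within part $c$ they have the same Gram matrix as the vectors
$(I+C_c^TC_c)^{1/2}h_i\in\reals^{k^+}$.
We can therefore repeat the step within each part, using new columns.

After $j=\lceil\log_q(n/k)\rceil$ rounds we have a matrix $G$ with at most
$jk^+\eta_q$ nonzeros per row, such that $Z=HH^T+GG^T$ is block diagonal with
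blocks of size at most $k$. Its trace is at most $\omega^j\|H\|_F^2$, where
$\omega=\max_c\|I+C_c^TC_c\|_2$.
By~\eqref{e-H}, $\|H\|_F\leq\|D^{-1}F\|_F$, so $Z\preceq D^{-1}$ when $F$ is small
enough. Then
\[
\Sigma^{-1}=GG^T+(D^{-1}-Z),
\]
and the square root of the last term has at most $k$ nonzeros per row.
\end{proof}

\begin{remark}
The gain over hierarchies starts at $k=2$. With $q=3$, two columns of $H$ cost
$3\log_3n\approx2.73\ln n$ nonzeros per row to leading order, against
$2\log_2n\approx2.89\ln n$ in Theorem~\ref{t-rank}.
For odd $k\geq3$, treat $k-1$ columns with $q=3$ and the last with $q=2$, giving
each construction half of $D^{-1}$.
\end{remark}

\section{Conclusion}
Inversion preserves the size of a multilevel factor model only if negative signs
are allowed. In PSD form, a generic factor on $m$ features costs on the order of
$m\log(m/k)$ nonzeros when groups are large, whatever the sparsity pattern.
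Nested supports come within a factor $1/\ln2$ of the optimum. They are
asymptotically optimal for one global factor, and lose the full $1/\ln2$ for many
weak ones.

We have not determined which constant in $[1,1/\ln2]$ applies to strong factors
when $k\geq2$. Our lower bounds also concern exact factorizations with a single
loading matrix. They do not apply to products of sparse matrices, or to
approximation at a fixed accuracy, where for instance an expander Laplacian
approximates $I-\mathbf 1\mathbf 1^T/n$ in spectral norm using $O(n)$ nonzeros.
The dependence on the accuracy for general $k$ remains open.

\appendix
\section{Auxiliary derivations}

\begin{lemma}\label{l-split}
Let $A\succeq0$ have cut rank $c$ at position $g$. Then
$A=CC^T+\blkdiag(A',A'')$, where $C$ has $c$ columns, and $A'$ and $A''$ are PSD
matrices on the indices $i\leq g$ and $i>g$. At each position, the cut rank of
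$A'$ or $A''$ is at most that of $A$.
\end{lemma}
\begin{proof}
Write $A_{ij}=u_i^Tu_j$. Let $\Pi$ be the orthogonal projection on the span of
$u_1,\ldots,u_g$, and let $W$ be the span of $\Pi u_j$, $j>g$. Then $\dim W=c$.
Decompose $u_i=w_i+u'_i$ with $w_i\in W$ and $u'_i\perp W$.
The Gram matrix of the $w_i$ has the form $CC^T$.
For $i\leq g$ we have $\Pi u'_i=u'_i$. For $j>g$ we have $w_j=\Pi u_j$, so
$\Pi u'_j=0$. The Gram matrix of the $u'_i$ is therefore block diagonal.

Fix a position $f$, and let $i\leq f<j$.
If $j\leq g$, write $w_j=\Pi z_j$ with $z_j$ in the span of the $u_l$, $l>g$. Then
\[
(u'_i)^Tu'_j=u_i^T(u_j-w_j)=u_i^T(u_j-z_j).
\]
So the columns of the cut of $A'$ at $f$ are combinations of the columns of the
cut of $A$ at $f$.
If $i>g$, then $(u'_i)^Tu'_j=(u'_i)^Tu_j$, and $u'_i$ lies in the span of
$u_1,\ldots,u_f$. So the rows of the cut of $A''$ at $f$ are combinations of the
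rows of the cut of $A$ at $f$.
\end{proof}

\begin{lemma}\label{l-generic}
If $F$ is generic, the $nk$ coefficients of $H$ are algebraically independent.
\end{lemma}
\begin{proof}
Let $S=\Sigma_{(l+1)+}$. From~\eqref{e-H} we get
$I-H_l^TSH_l=(I+F_l^TS^{-1}F_l)^{-1}$, and hence
\[
F_l=SH_l(I-H_l^TSH_l)^{-1/2}.
\]
The matrix $S$ depends only on $D$ and the levels below $l$.
By induction from the bottom level, every entry of $F$ is algebraic over
$\rats(D,H)$. So this field has transcendence degree at least $nk$ over
$\rats(D)$, and it is generated over $\rats(D)$ by the $nk$ coefficients of $H$.
\end{proof}

\begin{lemma}\label{l-special}
For all $1\leq k\leq n$ there is a flat model in which any $k$ rows of $F$ are
linearly independent and $\gamma(\Sigma^{-1})=O(nk+n\log^2n)$.
\end{lemma}
\begin{proof}
Let each of $n$ rows pick $t=\lceil\log_2(8kn)\rceil$ of $2k$ columns, uniformly
with replacement. The probability that some $j\leq k$ rows make all their picks
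within $j$ columns is at most $\sum_{j\geq1}(2kn2^{-t})^j\leq1/3$.
Fix a pattern for which this does not happen, and fill it with generic entries
to get $B\in\reals^{n\times2k}$.
By Hall's theorem, any $k$ rows of $B$ are independent.
The same holds for $H=BQ$ for almost every orthogonal matrix $[Q~~Q']$ with
$Q\in\reals^{2k\times k}$.

For each column $b$ of $B$, run the construction in the proof of
Theorem~\ref{t-sharp}(b) on its support, with $q=2$ and width one.
This gives $G_b$ with $bb^T+G_bG_b^T$ diagonal, and with at most
$\lceil\log_2n\rceil$ nonzeros in each row of that support and none elsewhere.
Let $G$ consist of $I$, $BQ'$ and all the $G_b$.
It has at most $1+k+t\lceil\log_2n\rceil$ nonzeros per row, and $E=HH^T+GG^T$ is
diagonal. By the Woodbury identity, the inverse of $GG^T=E-HH^T\succ0$ is
$\Sigma=FF^T+E^{-1}$ with
\[
F=E^{-1}H(I-H^TE^{-1}H)^{-1/2}.
\]
Any $k$ rows of $F$ are independent because those of $H$ are.
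\end{proof}

\end{document}
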